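# A Sharp Noise Threshold for Polynomial Convergence of ν\* Path Planning on Windy Planar Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the supervisor iteration of the ν\* planner runs in polynomial time under a simple amortized uncertainty model. The robot has eight controllable moves on a two-dimensional occupancy grid, and it is pushed one cell south with a location-independent probability $1-\gamma$. Fix a rational $\gamma$. If $\gamma\le 8/11$ or $\gamma=1$, the iteration stops within $O(N^4)$ steps on every map with $N$ cells. If $8/11<\gamma<1$, there are maps on which exact termination takes $2^{N^{\Omega(1)}}$ steps. Thus the polynomial convergence claimed for ν\* under uncertainty fails at arbitrarily small noise levels. The hard instances are obstacle bitmaps with one goal, and the iteration starts from its own prescribed supervisor. Since ν\* is an instance of Howard's policy iteration, this gives a superpolynomial lower bound for that method with translation-invariant planar dynamics.

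**Keywords:** Language Measure; Path Planning; Supervisory Control; Policy Iteration; Lower Bounds

## 1. Introduction & Motivation

This paper asks whether the geometry of a navigation problem is enough to make policy iteration fast. A grid robot is a very restricted Markov decision process. Its moves are local and reversible, its dynamics are the same everywhere, and an instance specifies only which cells are blocked.

### 1.1 Lower Bounds for Policy Iteration

Howard's policy iteration [4] is strongly polynomial for a fixed discount factor [6]. Adapting Friedmann's construction for games [7], Fearnley [8] proved an exponential lower bound for total and average reward, later extended to discounted reward [9]. Christ and Yannakakis [10] obtained bounds that survive perturbation, and bounds for reachability. Recently Zhong and Ye [11] proved an exponential bound for deterministic processes with two actions per state, and a stretched exponential bound with constant-size rewards. Control by enabling individual edges is studied in [12].

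These lower bounds use a freely designed directed transition graph and a chosen initial policy. Neither freedom is available to us.

### 1.2 The ν\* Planning Algorithm

The ν\* planner [3] applies the language-measure optimization of [2] to a navigation automaton. Each iteration evaluates the current supervisor and disables the moves that lead to states of smaller measure. Chattopadhyay, Cascone and Ray [1] added uncontrollable moves, with probabilities averaged over the workspace and total probability $1-\gamma$. They state that polynomial convergence carries over to this model. Their recursive planner begins by running the iteration to termination, so it inherits any lower bound for the iteration.

### 1.3 Focus of Current Work & Key Contributions

We consider the averaged model of [1] in which the only uncontrollable move is a step south.

**Theorem 1.** *Fix a rational $\gamma\in(0,1]$ in this model.*

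1. *If $\gamma\le 8/11$ or $\gamma=1$, the iteration stops within $O(N^4)$ steps on every workspace with $N$ cells.*
2. *If $8/11<\gamma<1$, there is $c>0$ such that, for all large $N$, some workspace with $N$ cells requires at least $2^{N^c}$ steps.*

At $\gamma=8/11$ the three northward moves, of total probability $3\gamma/8$, exactly balance the wind. So the iteration is slow in the worst case precisely when the wind is present and the robot can overcome it.

The lower bound has three ingredients:

1. **A planar counter.** We give a crossing-free binary counter whose transition probabilities need no fine tuning. Storing a bit in a cycle that closes slowly is an idea from [7, 8].
2. **Devices made of obstacles.** Short columns of free cells simulate one-way random choices and switches, although every controllable move is reversible. Gadgets that replace extreme parameters by bounded ones appear in [10], for freely designed graphs.
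3. **Initialization.** A delay line holds the counter in its initial state until the rest of the supervisor has settled.

Section 2 fixes the model and Section 3 proves the upper bound. Sections 4, 5 and 6 supply the three ingredients. Section 7 discusses scope and open problems. Throughout, implied constants may depend on $\gamma$.

## 2. Preliminaries: The Windy Navigation Automaton

**Definition 1.** A *workspace* is a rectangle of $N$ free or blocked cells with a blocked boundary. One free cell is the goal $q_G$. Each cell $c$ has eight neighbors, and $c^\downarrow$ denotes the southern one. A free cell is a *floor cell* if $c^\downarrow$ is blocked. The transitions are as follows.

- At a free cell other than $q_G$, each of the eight controllable moves has probability $\gamma/8$. The uncontrollable move to $c^\downarrow$ has probability $1-\gamma$.
- At $q_G$, each controllable move has probability $1/8$ and there is no wind.
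- Blocked cells lead to an absorbing state $q_\ominus$.

A *supervisor* is a set of enabled controllable moves. Disabled moves become self-loops. If $\Pi$ is the resulting transition matrix, the measure is
$$\nu=\theta\,[I-(1-\theta)\Pi]^{-1}\chi,$$
where $\chi(q_G)=1$, $\chi(q_\ominus)=-1$, and $\chi=0$ elsewhere.

**Definition 2** (Algorithm 1 of [1]). The supervisor $S_0$ enables every move. Given $S_t$ with measure $\nu^t$, the supervisor $S_{t+1}$ enables $c\to c'$ exactly when $\nu^t(c')\ge\nu^t(c)$ for all sufficiently small $\theta>0$. The iteration stops when $S_{t+1}=S_t$.

By Cramer's rule, each comparison is the sign of a polynomial in $\theta$ with integer coefficients of size $2^{O(N)}$. Hence one value $\theta=2^{-O(N)}$ is sufficiently small for all supervisors, and we fix it. We call the goal *closed* when all its moves are disabled. Put
$$\varepsilon=8(1-\gamma)/\gamma .$$

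**Lemma 1.**

1. *For every supervisor with matrix $\Pi$, we have $\nu^{t+1}\ge\theta\chi+(1-\theta)\Pi\nu^t$. In particular $\nu^{t+1}\ge\nu^t$.*
2. *For $t\ge1$, no move into a blocked cell is enabled. A closed goal stays closed.*
3. *Suppose $\gamma<1$ and $S_t$ closes the goal. Let $v^t$ be the probability of reaching $q_G$ under $S_t$. At every other free cell,*
$$\sum_{c\to c'\text{ enabled}}\big(v^t(c')-v^t(c)\big)=\varepsilon\big(v^t(c)-v^t(c^\downarrow)\big).\tag{1}$$
*If neighbors satisfy $v^t(c')>v^t(c)$, then $S_{t+1}$ enables $c\to c'$ and disables $c'\to c$. Moreover, $v^{t+s}(c)\ge \mathbb E_c\,v^t(X_\tau)$ for every history-dependent choice of enabled moves and every stopping time $\tau\le s$.*

*Proof.* The supervisor $S_{t+1}$ maximizes $\Pi\nu^t$ in every row, so Statement 1 is the usual policy improvement inequality [5]. Blocked cells have measure $-(1-\theta)$, less than any free cell. A closed goal has measure $1$, more than any other state. This gives Statement 2.

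In Statement 3 the wind forces absorption, so $\nu^t\to2v^t-1$ as $\theta\to0$. Thus $v^{t+1}\ge v^t$ and $v^{t+1}\ge\Pi v^t$ for every $\Pi$. Induction on $s$ finishes the proof. ∎

We call $u\ge0$, vanishing on blocked cells, a *supersolution* on a set of free non-goal cells if there
$$\sum_{c'\sim c}\big(u(c')-u(c)\big)^+\le\varepsilon\big(u(c)-u(c^\downarrow)\big).$$
Then $u(X_s)$ is a supermartingale. So $v^t\le u$ on the set, provided this holds at the cells into which the set can be exited.

## 3. Polynomial Convergence Under Strong Or Absent Wind

**Proposition 1.** *Statement 1 of Theorem 1 holds.*

*Proof.* We start with the standard comparison to value iteration [5, 13]. Suppose the goal is closed, and some optimal supervisor reaches $\{q_G,q_\ominus\}$ in expected time at most $M$ from every cell. By Lemma 1, the distance to the optimal measure halves every $2M$ steps. Measures are rationals with denominators $2^{O(N^2)}$, so the iteration stops within $O(MN^2)$ further steps.

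**Case $\gamma=1$.** For $t\ge1$ we have $\nu^t(q_G)>0$ and $\nu^t(c)\le(1-\theta)\nu^t(q_G)$ for $c\ne q_G$. Hence $S_2$ closes the goal. Free cells outside the goal's component already have their optimal measure $0$. Inside it the optimal measure is positive, so every non-goal cell has a strictly better neighbor. Enabling exactly the strictly improving moves is optimal and gives $M\le 8N$.

**Case $\gamma\le8/11$.** Under any supervisor, the distance $Y$ from the top row has nonnegative drift, so $Y^2$ has drift at least $1-\gamma$. Thus $M=O(N^2)$ works for every supervisor. It remains to show that the goal closes quickly.

Put $f^t=(1+\nu^t)/\theta$, the discounted total of the reward $1+\chi$, and let $F_t=f^t(q_G)\in[2,2/\theta]$. Suppose $S_{t+1}$ enables a move $q_G\to c$. Splitting at the first visit to $q_G$ gives
$$f^{t+1}(c)=r+(1-p)F_{t+1},\qquad 0\le r\le M,\quad 0\le p\le1.$$
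Iterating the improvement inequality up to that visit gives $F_t\le f^t(c)\le r+(1-p)F_t$. Therefore $p\le r/F_t$, and
$$F_{t+1}-f^{t+1}(c)\le M(F_{t+1}/F_t-1).$$
The equation at the goal now yields
$$1-\nu^{t+1}(q_G)=\frac{1-\theta}{8}\sum_{q_G\to c\text{ enabled}}\big(F_{t+1}-f^{t+1}(c)\big)\le M(F_{t+1}/F_t-1).$$
The goal is left with probability at least $1/8$ per step. Taking $\theta\le1/2$, its discounted occupation fraction is at most $1/(1+(1-\theta)/8)\le16/17$. Hence $F_{t+1}\ge(1+1/(17M))F_t$, which can happen only $O(M\log(1/\theta))=O(N^3)$ times. ∎

From now on $8/11<\gamma<1$, that is, $0<\varepsilon<3$.

## 4. A Planar Binary Counter

**Definition 3.** A *switching network* consists of real-valued nodes and two kinds of elements. Each element has one output node and two inputs. An input is the value of a node plus a constant *offset*.

- A *fork* with weight $\pi$, high input $U$ and low input $V$ outputs $(1-\pi)U+\pi V$.
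- A *gate* with weight $p$, default $U$ and option $V$ outputs $U$ when *off* and $(1-p)U+pV$ when *on*.

In one step, the linear equations are solved. Then every gate turns on if $V>U$ and off if $V<U$.

All weights lie in $[p_0,1/2]$, for a rational constant $p_0>0$ supplied by Lemma 2. For an $n$-bit counter put
$$L_k=n+3k,\quad \omega=p_02^{-4n},\quad s_i=(\omega/4)^i,\quad J_k=(200\cdot2^{5n}/p_0^3)^k,\quad K_k=100J_k/p_0^2 .$$
With $K_0=0$, these satisfy
$$p_02^{-n}J_k\ge\max\{4/\omega,\ 2K_{k-1}\}.\tag{2}$$
Let $s_*=s_{4n+1}$, and choose $m=O(n^2)$ with $(1-p_0)^mK_n/p_0\le s_*$.

*Station* $k\in\{1,\dots,n\}$ reads two nodes $A=A_k$ and $B=B_k$. Suppressing $k$, its elements are:

| Element | Output | Default or high input | Option or low input |
|---|---|---|---|
| fork $j$, $1\le j\le m$ | $e_j$, with $e_m=w_0$ | $B+K$ if $j=1$, else $e_{j-1}$ | $w_L$ |
| ring gate $i$, $1\le i<L$ | $w_i$ | $w_{i-1}$ | $A-s_i$ |
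| ring gate $L$ | $w_L$ | $w_{L-1}$ | $B-s_L$ |
| gate $a$ | $A_{k+1}$ | $A$ | $w_0-K+J/p_a$ |
| gate $y$ | $Y$ | $B$ | $w_0-K+2J/(p_yp_b)$ |
| gate $b$ | $B_{k+1}$ | $B$ | $Y-J/p_b$ |

Two *closing forks* of equal weight $\pi$ complete the network:
$$A_1=(1-\pi)A_0+\pi A_{n+1},\qquad B_1=(1-\pi)B_0+\pi B_{n+1}.$$
The *sources* $A_0,B_0$ are constants. A walk that follows the weights backward reaches a source almost surely, so the equations are always nonsingular.

A ring is *open* if one of its gates is on, and *shut* otherwise. We write $[r,r']$ for the ring whose on-gates are exactly $r,\dots,r'$. A station is

- *clean* if $a,y,b$ are off;
- *dirty* if its ring is open, $a$ is off, and $y,b$ are on;
- *firing* if its ring is shut, $a,y$ are on, and $b$ is off;
- *set* if its ring is shut and $a,y,b$ are on.

Let $C\subseteq\{1,\dots,n\}$ and let $0\le d\le n$ be less than every element of $C$. In configuration $\sigma(C,d)$, the stations in $C$ are set and all other rings are $[1,L-1]$. Stations $1,\dots,d$ are dirty, and the remaining ones are clean.

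**Proposition 2.**

1. *The incidence graph of nodes and elements is planar, with both sources on the outer face.*
2. *Let $A_0=B_0=0$. Starting from $\sigma(\emptyset,n)$, the network passes through a configuration $\sigma(C,\cdot)$ for each of the $2^n$ sets $C$, in binary order. No tie occurs before the last of these.*
3. *Let all offsets be zero, $A_0=0$ and $B_0=-1$. Then $\sigma(\emptyset,n)$ reproduces itself without ties.*

*Proof.* **Statement 1:** Draw $A$ as a line above an oval and $B$ as a line below it. Put $w_0$ at the right end of the oval and gates $1,\dots,L-1$ along its upper arc. Put gate $L$, the node $w_L$ and the forks along its lower arc. The edges from $w_L$ to the forks run inside the oval. Gates $a,y,b$ fit to the right of $w_0$, in this order from top to bottom.

Concatenate the stations from left to right. Route $A_{n+1}$ above them, and $B_{n+1}$ below them, to the closing forks. The sources enter from the left.

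**Statement 2:** Write $D=A-B$ and $W=w_0-B$.

*The differences $D_k$.* In an open ring, each $w_i$ is a convex combination of $B+K$ and the options of the on-gates. Each such option has weight at least $\omega$. The weight of $B+K$ is positive and at most $(1-p_0)^m/p_0\le s_*/K_n$. Hence $W=\alpha D+\rho$, where $\alpha\in[0,1]$ and $|\rho|\le1$ depend only on the ring's setting. In a shut ring, every $w_i$ equals $B+K$.

Substitution gives $D_{k+1}=\tau_kD_k+j_k$, with $\tau_k\in[1/2,1]$ and

- $j_k=0$ for a clean or set station;
- $j_k=J_k$ for a firing station;
- $j_k=p_yp_b(K_k-\rho)-J_k\in[J_k,K_k/4]$ for a dirty station.

Since $D_1=\pi D_{n+1}$, we get $D_1\le\sum_ij_i$ and, for every $k$,
$$p_02^{-n}\max_ij_i\le D_k\le2\sum_ij_i\le K_n.\tag{3}$$

*Rules for one step.* The bounds on the weights give the following rules.

- **(R1)** If $D=0$, a nonempty ring $[r,L-1]$ or $[r,L]$ becomes $[r+1,L]$. Indeed, $-s_r<w_i-B\le-\omega s_r+s_*<-s_{r+1}$.
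- **(R2)** If $D\ge4/\omega$ and $r\le L-2$, the ring $[r,L-1]$ becomes $[r+1,L-1]$. Indeed,
$$-s_r<-s_r+\omega(s_r-s_{r+1})-s_*\le w_i-A\le-\omega s_r+s_*<-s_{r+1},$$
while the option of gate $L$ is below $A-1$. Here $W\ge D-1$.
- **(R3)** If $D\ge4/\omega$ and gates $L-1$ and $L$ are on, the ring becomes $[1,L-1]$. Indeed, $w_i-B\ge\omega D-1>0$ and $w_i-A\le-\omega D+s_*<-1$.
- **(R4)** A shut ring stays shut if $D<K$, and becomes $[1,L-1]$ if $D>K+1$.
- **(R5)** Gate $a$ turns off if the ring is open. If the ring is shut, $a$ turns on when $D<J/p_a$ and off when $D>J/p_a$.
- **(R6)** If $W\le0.9K$, both $y$ and $b$ turn off. If $W\ge K$, then $y$ turns on and $b$ takes the present setting of $y$.

For (R6), note that $2J/(p_yp_b)\le K/50$. Also, option minus default at $b$ equals $-J/p_b$ when $y$ is off, and $p_y(W-K)+J/p_b$ when $y$ is on.

*One round.* Start from $\sigma(C,d)$ at time $0$, and let $k$ be the least index outside $C$.

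Suppose the dirty stations are $1,\dots,e$, with $e\ge1$. By (2) and (3), every $D$ lies between $\max\{4/\omega,2K_{e-1}\}$ and $0.6K_e$. All open rings advance by (R2). By (R6), station $e$ becomes clean, the lower stations stay dirty, and clean stations stay clean. Set stations have larger index and are unchanged. So at time $d$ no station is dirty, every $D$ is zero, and the open rings are $[d+1,L-1]$.

Rule (R1) now applies until ring $k$ shuts, at time $L_k$. At time $L_k+1$, station $k$ is firing. The other open rings are then $[L_k+2,L]$, so their last two gates are on.

At that time, every $D$ lies between $\max\{4/\omega,2K_{k-1}\}$ and $2J_k$, and $D_k\le D_1\le J_k$. In the next step:

- station $k$ becomes set;
- the lower stations become dirty with rings $[1,L-1]$, by (R4)–(R6);
- the higher open rings return to $[1,L-1]$ by (R3), and their stations stay clean;
- the higher set stations are unchanged.

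The result is $\sigma\big((C\cup\{k\})\setminus\{1,\dots,k-1\},\,k-1\big)$, a binary increment. All comparisons were strict.

**Statement 3:** Now every $j_k$ vanishes and $D_1=\pi D_{n+1}+1-\pi$. So every $D_k$ is positive, and each $w_i$ lies strictly between $B$ and $A$. Gates $1,\dots,L-1$, $y$ and $b$ therefore stay on, and gates $L$ and $a$ stay off. ∎

## 5. Realizing The Counter With Obstacles

### 5.1 Three Devices

A device consists of a *body* of free cells, an *inlet* cell above the body's top cell, and one or two *outlets*. Outlets are vertical runs of free cells that continue downward past the body. In this section the left and right outlets are held at values $U$ and $V$, and the inlet is ignored. The *output* is the value of the top cell.

```
attenuator    fork     gate
   #i#        #i#      #i##       # blocked
   #o#        #o#      #o##       i inlet
   Uo#        Uo#      Uot#       o, k, t body
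   Uo#        UoV      UkoV       U, V outlets
   Uo#        UoV      UooV
   Uo#        UoV      Uo#V
   Uo#        UoV      Uo#V
   U##        U#V      U##V
```

**Definition 4.** The three devices, which may also be mirrored, are as follows.

- An *attenuator* of depth $H$ is a column on rows $1,\dots,H$ above a blocked cell. Its left outlet reaches up to row $H-1$.
- A *fork* has in addition a right outlet reaching up to row $H-2$.
- A *gate* is an attenuator of depth $H'=\Theta(H)$, called the *host*, with a second column, the *pocket*, on its right. The pocket occupies rows $H'-H,\dots,H'-1$ above a blocked cell. It has a right outlet reaching up to row $H'-2$. The *key pair* consists of the top pocket cell $\mathsf t$ and the host cell $\mathsf k$ in row $H'-2$.

The *standard moves* go from the body to an outlet, north within a column, and from the pocket to the host, excluding the key pair. A gate that is *off* also enables $\mathsf t\to\mathsf k$. A gate that is *on* enables $\mathsf k\to\mathsf t$ instead. All other moves are disabled.

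The values are *consistent* if every standard move leads to a strictly larger value. Every adjacent body–body or body–outlet pair, except the key pair, is joined by a standard move.

**Lemma 2.** *There is a constant $p_0>0$ such that the following hold for all depths above a constant.*

1. *An attenuator is consistent for every $U>0$. It outputs $(1-\ell^{(H)})U$, where $\varepsilon/10\le\ell^{(H+1)}/\ell^{(H)}\le3/4$.*
2. *A fork is consistent at nominal inputs $(U,V)=(1+g_H,1)$, where it outputs $1+g_H/(2+2\varepsilon)$. Here $g_H=2^{-\Theta(H)}$ and $g_{H+1}=\Theta(g_H)$.*
3. *A gate is consistent at nominal inputs $(1,1+2^{-\Theta(H)})$, in both settings. Its key pair is then tied, and its output is $1-2^{-\Theta(H)}$.*
4. *Scale the nominal inputs by $1+z_U$ and $1+z_V$. The relative change in output is given by the fork or gate formula of Definition 3 applied to $z_U,z_V$, with weight in $[p_0,1/2]$. In either setting of a gate, $v(\mathsf t)-v(\mathsf k)$ has the sign of $z_V-z_U$.*

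*The nominal data are rationals with $O(H)$ bits.*

*Proof.* Consider one column under the standard moves, and let its $j$th cell have $m_j\in[1,6]$ sideways moves. The probability of descending from cell $j$ to cell $j-1$ before exiting sideways is
$$r_j=\frac{\varepsilon}{\varepsilon+m_j+1-r_{j+1}}\in[\varepsilon/10,\,3/4],$$
where $r=1$ above the top. It depends only on the distance from the top. The probability of crashing from cell $j$ before exiting is $\ell_j=r_1\cdots r_j$.

Equation (1) also gives a *descent rule*. If a cell has smaller value than its sideways targets and its northern neighbor in the column (if any), then it has larger value than its southern neighbor.

**Statement 1:** All values are below $U$. Apply the descent rule from the top.

**Statement 2:** Let $\alpha_j$ be the probability of exiting left. At inputs $(1+g,1)$ we have $v_j=1+\alpha_jg-\ell_j$. Choose
$$g=\frac{\ell_{H-1}}{\alpha_{H-1}+1/(2\varepsilon)}.$$
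Then $v_{H-1}=1-g/(2\varepsilon)$, and (1) at the top gives $v_H=1+g/(2+2\varepsilon)$. The top cell does not touch the right outlet. The descent rule shows that the values decrease downward, so all other cells are below both outlets.

**Statement 3:** Disable both key moves and set $U=1$. The host cells next to the pocket have values in $[1-e,1)$, where $e=(3/4)^{H'-H-1}$.

Let $\beta_j$ and $\ell_j$ be the probabilities that a walk from pocket cell $j$ first leaves the pocket by the right outlet and by crashing, respectively. Then
$$v_j=1+\beta_j(V-1)-\ell_j-e_j,\qquad 0\le e_j\le e .$$
For $j$ below $\mathsf t$, let $r$ be the probability of reaching $j$ from $\mathsf t$ inside the pocket. Then $\ell_{\mathsf t}=r\ell_j$ and $\beta_{\mathsf t}\ge1/6+r\beta_j$.

Take $H'=\Theta(H)$ so that $e\le\ell_{\mathsf t}/100$. Choose $V$ so that $v(\mathsf t)=v(\mathsf k)$. Then $|\beta_{\mathsf t}(V-1)-\ell_{\mathsf t}|\le e$, so $V=1+\Theta(\ell_{\mathsf t})$. For $j$ below $\mathsf t$,
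$$1-v_j\ge\ell_j(1-r\beta_j/\beta_{\mathsf t})-6e\ge\ell_j/6-6e>e .$$
So these cells have smaller value than all their host neighbors. The cell $\mathsf t$ has smaller value than its other two host neighbors and than $V$. The descent rule gives consistency. Enabling a key move changes no value, because the pair is tied.

**Statement 4:** Outputs are linear in $(U,V)$. The weight equals $\beta V/(\text{output})$ at the nominal point, where $\beta$ is the probability of exiting right from the top cell.

For a fork, $\beta\le1/2$ because each cell has at least as many left moves as right moves, and the output exceeds $V$. For a gate that is on, $\beta\le1/4$ because $\mathsf k$ has three moves to the left outlet, and $V/(\text{output})\le2$. In both cases a path of at most four steps bounds $\beta$ from below. For a gate that is off, $\beta=0$.

Finally, $v(\mathsf t)-v(\mathsf k)$ is a linear form in $(U,V)$ that vanishes at the nominal point. Its coefficient of $V$ is positive, because a walk from $\mathsf k$ can exit right only through $\mathsf t$ and may exit left first. ∎

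### 5.2 Circuit Assembly

In a *circuit*, each outlet is held at the output of a specified device, or at a supply value $G>0$. A *state* specifies the settings of the gates. It is *regular* if its values are consistent and no key pair is tied. In its *successor*, a gate is on exactly when $v(\mathsf t)>v(\mathsf k)$.

Our circuit reads $G$ only through two *source attenuators* of equal depth $H_0$, which represent $A_0$ and $B_0$. *Release* gives the bottom cell $c_0$ of the second one an additional move to a cell of value $G$. By the descent rule, this attenuator remains consistent.

**Proposition 3.** *There is a planar circuit with $Z=\mathrm{poly}(n)$ body cells, and with its source attenuators on the outer face, that has the following properties.*

1. *Before release, the state $\sigma(\emptyset,n)$ is regular and is its own successor. All its outputs are at least $G/5$. A walk following it crashes or reaches the supply within $\mathrm{poly}(n)$ expected steps.*
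2. *After release, the successive states from $\sigma(\emptyset,n)$ follow Statement 2 of Proposition 2. All states before the last are regular.*

*Proof.* Measure values in units of $G/4$, so that both sources exceed $2$ when $H_0$ is large. We choose the parameters in three stages.

*Depths.* Order the $O(n^3)$ elements as follows: first the closing forks, then each station in the order of its table. Every input, except the low inputs of forks, then reads a source or an earlier element.

Maintain a number $g>0$, initially a small constant, such that all nominal outputs defined so far are at least $1+g$.

- For a fork, take nominal low input $1$. Choose its depth so that the nominal high input lies in $[1+\Omega(g),1+g/2]$. Give both closing forks the same depth.
- For a gate, scale the nominal default to $1+g/4$. Choose its depth so that the nominal option is at most $1+g/2$ and the output is at least $1+g/8$.

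By Lemma 2, $g$ shrinks by at most a constant factor per element, so all depths are $O(n^3)$. Every nominal input is at least $1$, and it is smaller than the nominal output it reads by at least $2^{-O(n^3)}$. For low inputs this holds because every nominal output exceeds $1$ by that much.

The depths determine the weights, and hence the offsets of Section 4. These are rationals with $\mathrm{poly}(n)$ bits. Therefore the inverses of the network's linear systems have norm at most $2^{\mathrm{poly}(n)}$. Its nonzero comparisons, and the nominal consistency margins of the gates and forks, are at least $2^{-\mathrm{poly}(n)}$. None of these bounds depends on $H_0$.

*Sources.* Take the nominal source values to be those after release. Before release, the second source is smaller by a factor $1-\Delta$, where $2^{-O(H_0)}\le\Delta\le2^{-\Omega(H_0)}$. Choose $H_0=\mathrm{poly}(n)$ so that relative changes of size $2\Delta$ preserve the consistency of all gates and forks.

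*Couplings.* Let $\delta=2^{-\mathrm{poly}(n)}$ be much smaller still. For an input with offset $r$, insert a chain of attenuators whose total factor is
$$\frac{\text{nominal input}}{\text{nominal output read}}\,(1+\delta r)\big(1+O(\delta^2)\big).$$
The target factor lies in $(1/5,1)$. The numbers $-\log(1-\ell^{(H)})$ decrease geometrically with bounded ratios. So a greedy expansion uses $O(\log1/\delta)$ attenuators, each of depth $O(\log1/\delta)$. These chains subdivide edges and preserve planarity.

After release, write each output of a gate or fork as its nominal value times $1+\delta z$. By Lemma 2, the numbers $z$ satisfy the equations of Section 4, up to errors $\delta2^{\mathrm{poly}(n)}$ in the coefficients and constant terms. For small enough $\delta$, every strict comparison of the counter is reproduced and every device is consistent. This proves Statement 2.

Before release, the relative deviations are $\Delta z^0+O(\delta2^{\mathrm{poly}(n)})$. Here $z^0$, with entries in $[-1,0]$, is the solution in Statement 3 of Proposition 2. So $\sigma(\emptyset,n)$ is regular and is its own successor.

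Every body cell has a move to an outlet, so a visit to a device takes $O(1)$ expected steps. In $\sigma(\emptyset,n)$, each lap of a ring passes an on-gate and leaves the ring with probability bounded below. The walk then proceeds toward the stations of lower index. At a closing fork it heads for the supply or crashes with probability at least $1/2$. This gives the time bound. ∎

## 6. Workspace Assembly & Initialization

### 6.1 Replacing Ideal Connections By Corridors

Replace each output node of the circuit by a tree of maximum degree three, and treat the two source attenuators as one vertex. Every plane graph of maximum degree at most four has an orthogonal grid drawing with the same embedding and polynomial area [14]. Each device has at most three ports, so either it or its mirror image has the required cyclic order.

Let $R\ge Z$ be a parameter. Magnify the drawing by a sufficiently large multiple of $R$. Put each device in a blocked box at its vertex, with the sources at the bottom of the drawing. Reroute the trees near the boxes to meet the ports, and free all cells within $\ell_\infty$-distance $R$ of each tree.

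Each outlet continues down a shaft of width one, into a top corner of a vertical corridor section of length $10R$. Each inlet continues up a shaft into a bottom corner of such a section. When two shafts run side by side, their sections extend in opposite directions and remain separated by blocked cells.

The *net* of a device consists of its inlet shaft, its corridor, and all outlets that read it. Distinct nets are not adjacent. The cells of a net that touch a body are its *terminals*.

The two source attenuators lie on either side of a common outlet column $\Gamma$. The bodies, the nets and $\Gamma$ form the *core*.

**Lemma 3.** *From any terminal of a net, the robot can attempt to reach the top cell served by that net without entering any other body cell. The attempt takes $\mathrm{poly}(n,R)$ expected steps and fails with probability at most $\mathrm{poly}(n,R)2^{-\Omega(R)}$.*

*Proof.* The wind carries the robot down shafts when all moves are disabled. To pass between the wall and the center line of a vertical section, enable one horizontal move. Since $\varepsilon<3$, the robot falls at most $8R$ rows meanwhile, except with probability $2^{-\Omega(R)}$.

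To advance along a center line, aim at its next cell. Enable the three northward moves when below the target. Enable the east or west move when horizontally displaced from it. Each nonzero coordinate of the displacement $(x,y)$ then has drift toward zero of at least $\min\{1,\varepsilon,3-\varepsilon\}/(8+\varepsilon)$.

For a small constant $\eta>0$, the function $e^{\eta|x|}+e^{\eta|y|}$ therefore contracts in expectation outside a bounded set. From that set, the target is hit in a bounded number of steps with probability bounded below. So the hitting time has an exponential tail. The target is hit in fewer than $R$ steps, and thus without leaving the corridor, except with probability $2^{-\Omega(R)}$. A union bound along the route finishes the proof. ∎

### 6.2 The Delay Line

Choose coordinates so that $\Gamma$ lies on the line $x=-1$. The source attenuators lie on $x=-2$ and $x=0$, in rows $1,\dots,H_0$, with $c_0=(0,1)$. Let $T\ge n$ be an odd integer of size $\mathrm{poly}(n)$.

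Far below the core, place a vertical *trunk* of $n$ cells on $x=0$, with the goal as its bottom cell. Its top cell is the *junction*. Two chains of $T$ columns rise from the junction. The bottom cell of each column lies diagonally above the top cell of the preceding column, or of the trunk. We call this diagonal pair a *bridge*.

- The left chain $\Gamma_1,\dots,\Gamma_T$ alternates between $x=-1$ and $x=-2$. Its first $T-1$ columns have height $n$. The last is $\Gamma_T=\Gamma$, which has $n$ cells in rows $\le0$.
- The right chain alternates between $x=1$ and $x=2$. Its first column has height $Tn-T+1$ and top cell $c_T$. The others are single cells $c_{T-1},\dots,c_1$.

Thus $c_1=(1,0)$ is adjacent to $c_0$. All remaining cells are blocked. Put
$$\lambda=1/(1+\varepsilon),\qquad G=\lambda^T .$$

**Lemma 4.** *For large $n$, the following hold.*

1. *$S_1$ closes the goal.*
2. *For $t\ge1$, we have $v^t=\lambda^{T-1}$ on $\Gamma_{T-1}$ and $v^t\le G$ on the core. The bridge from $\Gamma$ to $\Gamma_{T-1}$ is enabled in that direction only.*
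3. *There is $t_1\ge T/3$ such that $c_0\to c_1$ is disabled for $1\le t<t_1$. For $t\ge t_1$, it is enabled and $v^t(c_1)=G$.*

*Proof.* **Statement 1:** Under $S_0$, let $(8+\varepsilon)\psi(c)$ be the expected time spent in free cells, with visits to the goal counted twice. As $\theta\to0$, we have $(1+\nu^0)/\theta\to1+(8+\varepsilon)\psi$ on free cells. So strict inequalities in $\psi$ determine the corresponding moves of $S_1$.

At free cells other than the goal,
$$(8+\varepsilon)\psi(c)=1+\sum_{c'\sim c}\psi(c')+\varepsilon\psi(c^\downarrow),\tag{4}$$
with $\psi=0$ on blocked cells. In particular $\psi\ge1/(8+\varepsilon)$ on free cells. The $Y^2$ argument of Section 3 gives $\psi\le\mathrm{poly}(n)$.

Below row $0$, every free cell except the goal and the junction has exactly two free neighbors. Iterate (4) $\lfloor n/3\rfloor$ times. At cells whose distance from the goal, the junction and row $0$ is at least $n/3$, this gives
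$$\frac1{6+\varepsilon}-o(1)\le\psi\le\frac16+o(1).$$
Within distance two of the junction, it gives $\psi\le1/5+o(1)$.

At the goal, $\psi(q_G)>2/11>1/6$. On the rest of the trunk below the junction, $\psi-1/6$ satisfies the homogeneous form of (4), whose coefficients sum to $(2+\varepsilon)/(8+\varepsilon)<1/2$. So at the cell above the goal, $\psi-1/6\le\frac12(\psi(q_G)-1/6)+o(1)$. Hence $S_1$ closes the goal.

**Statement 2:** Consider a bridge of the left chain, or one of the first two bridges of the right chain. Let $p$ be its upper cell, $q$ its lower cell, and $p'$ the other free neighbor of $p$. If $q$ is not the junction, (4) gives
$$(9+\varepsilon)\big(\psi(q)-\psi(p)\big)=(1+\varepsilon)\psi(q^\downarrow)-\psi(p').$$
This is positive because $(1+\varepsilon)/(6+\varepsilon)>1/6$. At the junction there is one more positive term, and the right side is at least $(2+\varepsilon)/(8+\varepsilon)-1/5-o(1)>0$. So $S_1$ enables these bridges only toward the goal.

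Define $\bar u$ to be $1$ on the trunk, $\lambda^j$ on the $j$th column of each chain, and $G$ on the core. It is a supersolution, so $v^t\le\bar u$.

A column that can be left only by its bottom bridge, or by crashing, has $\lambda$ times the value across that bridge. Hence $v^1=\bar u$ on the trunk, on $\Gamma_1,\dots,\Gamma_{T-1}$, and on the first right column. Monotonicity preserves these equalities, and with them the orientations of these bridges.

**Statement 3:** Put $\xi_j=\psi(c_j)-1/(6+\varepsilon)$. For $0<j<T$ we have $(8+\varepsilon)\xi_j=\xi_{j-1}+\xi_{j+1}$. So $\xi_j=\alpha\mu^j+\beta\mu^{T-j}$ for a constant $\mu\in(0,1)$.

The cell $c_0$ has five free neighbors, so
$$\psi(c_0)\ge\frac{13+\varepsilon}{(8+\varepsilon)^2}>\frac1{6+\varepsilon}.$$
Thus $\alpha=\Omega(1)$ and $\beta=O(1)$. The bridge inequality $\xi_T>\xi_{T-1}$ gives $\beta>0$. Therefore $\xi_j$ strictly decreases and then strictly increases. Its minimum is attained at one index, or at two adjacent indices, in $[T/3,T-1]$.

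We next show that some neighbor of $c_0$ has strictly larger $\psi$. If not, (4) gives $\psi(c_0)\le1/(3+\varepsilon)$, and then $\psi(c_1)<2/(8+\varepsilon)$. The cell $c'=(-1,1)$ touches two cells of the left source attenuator, so
$$(9+\varepsilon)\big(\psi(c')-\psi(c_0)\big)\ge\frac2{8+\varepsilon}-\psi(c_1)>0,$$
a contradiction. The better neighbor is not $c_1$, so it is not a floor cell.

Let $\nu_\infty$ be the measure of a floor cell with all moves disabled. Under $S_1$, the probability of entering a blocked cell is at most $1-\gamma$ per step, and $c_0$ can move to a cell where it is zero. Thus $\nu^t(c_0)\ge\nu^1(c_0)>\nu_\infty$ for $t\ge1$. Also $v^t(c_0)<G$, because $c_0$ is a floor cell whose neighbors have value at most $G$.

Let $\mathcal F_j$ be the following pattern on the path $c_0,\dots,c_T$:

- $c_i\to c_{i-1}$ is enabled exactly for $1\le i\le j$;
- $c_i\to c_{i+1}$ is enabled exactly for $j\le i<T$.

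We claim that for $j\ge1$, the pattern $\mathcal F_j$ is followed by $\mathcal F_{j-1}$.

For $1\le i<j$, the number $\nu(c_i)-\nu_\infty$ is a fixed fraction in $(0,1)$ of $\nu(c_{i-1})-\nu_\infty$. So the measures strictly decrease up to $c_{j-1}$, and $v(c_{j-1})<G$. For $i>j$ we have $v(c_i)=\bar u(c_i)$. In particular,
$$v(c_{j+1})\ge(1+\varepsilon)G>(1+\varepsilon)v(c_{j-1}).$$
Hence $v(c_j)=\big(v(c_{j-1})+v(c_{j+1})\big)/(2+\varepsilon)$ lies strictly between the values of its two neighbors. This proves the claim.

The supervisor $S_1$ has pattern $\mathcal F_j$ for some $j\ge T/3$, unless two adjacent minima $c_j,c_{j+1}$ have exactly equal measure. In that case both moves between them are enabled, and
$$v^1(c_j)\ge\bar u(c_{j+2})/25>G>v^1(c_{j-1}).$$
A floor cell of positive value has a strictly better neighbor, so $v^1(c_j)<v^1(c_{j+1})<v^1(c_{j+2})$. Again $S_2$ has pattern $\mathcal F_{j-1}$.

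Thus $\mathcal F_0$ first appears at time $t_1=j+1$. It gives $v(c_1)=G>v(c_0)$, and so it persists. ∎

### 6.3 Execution Of The Counter

**Proposition 4.** *For suitable $R,T=\mathrm{poly}(n)$ and large $n$, the iteration on this workspace visits at least $2^n$ distinct supervisors.*

*Proof.* In each state, the circuit's equations form a nonsingular system in $Z$ unknowns. After scaling, each row has $O(1)$ bounded integer entries. The inverse therefore has norm $2^{O(Z)}$, and every strict comparison has margin at least $2^{-O(Z)}G$.

**Step 1: convergence before release.** Let $u$ be the circuit's solution in state $\sigma(\emptyset,n)$ before release. Extend it to each net by the output that the net serves. Set $u=G$ on $\Gamma$ and $u=\lambda^{T-1}$ on $\Gamma_{T-1}$.

With the move $c_0\to c_1$ removed, $u$ is a supersolution on the core. Indeed, body cells and the bottom cell of $\Gamma$ satisfy the inequality with equality. Every other core cell has no better neighbor, and its southern neighbor is blocked or has the same value. By Lemma 4, $v^t\le u$ on the core for $1\le t<t_1$.

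For a matching lower bound, consider the following strategy. It follows $\sigma(\emptyset,n)$ in the bodies and crosses nets by Lemma 3. On reaching $\Gamma$, it falls to the bottom and takes the bridge. It stops on reaching $\Gamma_{T-1}$, on crashing, or when a crossing fails.

By Proposition 3, its expected remaining duration is always at most some $M=\mathrm{poly}(n,R)$. It has therefore stopped after $2MR$ steps, except with probability $2^{-R}$. A crossing fails with total probability at most $\mathrm{poly}(n,R)2^{-\Omega(R)}$. Lemma 1 now gives
$$u-\zeta G\le v^t\le u\quad\text{on bodies, terminals and }\Gamma,\qquad t_0\le t<t_1,\tag{5}$$
where $t_0=2MR+1$ and $\zeta=\mathrm{poly}(n,R)2^{-\Omega(R)}$.

Choose $R=\mathrm{poly}(n)$ so that $\zeta\le2^{-C_0Z}$, for a sufficiently large constant $C_0$. Neither $R$ nor $t_0$ depends on $T$, so we may then choose $T>3(t_0+2)$.

Say that a supervisor *conforms* to a circuit state if it agrees with that state on every body–body and body–outlet pair, in both directions. In particular, no outlet cell may move into a body. By (5), $S_t$ conforms to $\sigma(\emptyset,n)$ for $t_0<t\le t_1$.

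**Step 2: the nets stay accurate.** Under a conforming supervisor, a net can be left only by crashing or by reaching the top cell it serves. On the net we therefore have $v^t=\kappa^t\,v^t(\text{top})$, where $\kappa^t$ is the probability of reaching that cell.

Suppose $S_t$ and $S_{t+1}$ both conform and $v^t(\text{top})>0$. Then the moves of $S_{t+1}$ in the net are greedy for $\kappa^t$. Policy improvement gives $\kappa^{t+1}\ge\kappa^t$, however ties are resolved.

At time $t_0+1$, inequality (5) and the bound $u(\text{top})\ge G/5$ give $\kappa\ge1-5\zeta$ at every terminal. This bound persists for as long as the supervisors conform and the outputs are positive.

**Step 3: simulation.** Let $t\ge t_1$, and suppose the supervisors up to $S_t$ have conformed as required. Then $v^t=G$ on $\Gamma$ and at $c_1$, and $c_0\to c_1$ is enabled.

By Step 2, the equations for $v^t$ on the body cells are those of the released circuit, up to errors $O(\zeta)$ in the coefficients. This includes a possible move from a top cell to its inlet, which contributes $(\kappa-1)v^t(\text{top})$. So on bodies and terminals, $v^t$ is within $2^{O(Z)}\zeta G$ of the circuit's values.

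This error is smaller than the circuit's outputs and its comparison margins. Hence, if the present state is regular, $S_{t+1}$ conforms to its successor.

By induction from $t_1$ and Proposition 3, the supervisors follow the counter through all $2^n$ sets $C$. ∎

The workspace has $\mathrm{poly}(n)$ cells, and it can be padded with blocked cells. This proves Statement 2 of Theorem 1.

**Remark 1.** The recursion in [1] may give the goal a weight larger than $1$. The lower bound holds for every fixed weight at least $1$. Such a weight only increases the count assigned to goal visits in $\psi$, and it changes the limit $2v-1$ to another increasing affine function of $v$.

## 7. Summary & Future Research

For a fixed rational $\gamma$ and wind in one axis direction, the ν\* iteration is polynomial on all planar workspaces exactly when $\gamma\le8/11$ or $\gamma=1$. Locality, reversible moves and location-independent noise therefore do not suffice for a polynomial guarantee.

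The lower bound concerns exact termination. In the hard workspaces, both the late improvements and the success probabilities in the core are exponentially small. The result does not exclude fast convergence to a fixed additive accuracy. It also concerns this iteration rather than the planning problem, which linear programming solves in polynomial time.

### 7.1 Future Work

1. **Symmetric uncertainty.** The coefficients $0.93$ and $0.973$ measured in [1] lie in the hard range, but the noise measured there is not one-directional. Our devices use the fact that wind never pushes the robot sideways out of a column. The isotropic case remains open.
2. **The exponent.** We have not optimized $c$. There are only $2^{O(N)}$ supervisors, and we do not know whether $2^{\Omega(N)}$ iterations can occur.

## References

[1] I. Chattopadhyay, A. Cascone, A. Ray, Formal-language-theoretic optimal path planning for accommodation of amortized uncertainties and dynamic effects, arXiv:1008.3760, 2010.

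[2] I. Chattopadhyay, A. Ray, Language-measure-theoretic optimal control of probabilistic finite-state systems, Int. J. Control 80 (8) (2007) 1271–1290.

[3] I. Chattopadhyay, G. Mallapragada, A. Ray, ν\*: a robot path planning algorithm based on renormalized measure of probabilistic regular languages, Int. J. Control 82 (5) (2009) 849–867.

[4] R. A. Howard, Dynamic Programming and Markov Processes, MIT Press, 1960.

[5] M. L. Puterman, Markov Decision Processes, Wiley, 1994.

[6] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, Math. Oper. Res. 36 (4) (2011) 593–603.

[7] O. Friedmann, An exponential lower bound for the parity game strategy improvement algorithm as we know it, in: LICS, 2009.

[8] J. Fearnley, Exponential lower bounds for policy iteration, in: ICALP, 2010; arXiv:1003.3418.

[9] R. Hollanders, J.-C. Delvenne, R. Jungers, The complexity of policy iteration is exponential for discounted Markov decision processes, in: IEEE CDC, 2012.

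[10] M. Christ, M. Yannakakis, The smoothed complexity of policy iteration for Markov decision processes, in: STOC, 2023; arXiv:2212.00083.

[11] H. Zhong, Y. Ye, Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy, arXiv:2609.40147, 2026.

[12] R. Hollanders, J.-C. Delvenne, R. Jungers, Policy iteration is well suited to optimize PageRank, arXiv:1108.3779, 2011.

[13] P. Tseng, Solving H-horizon, stationary Markov decision problems in time proportional to log(H), Oper. Res. Lett. 9 (5) (1990) 287–297.

[14] R. Tamassia, On embedding a graph in the grid with the minimum number of bends, SIAM J. Comput. 16 (3) (1987) 421–444.
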